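\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\mup}{\mathrm{m}}
\newcommand{\tol}{\mathit{tol}}

\title{Population-Based Training with Many Agents:\\
A Contraction Proof of Propagation of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population-Based Training (PBT) trains many neural networks independently and
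occasionally replaces some of them by mutated copies of fitter ones. Borghi, Im and
Pareschi showed that the empirical measure of the population converges to a solution
of a kinetic equation as the population grows and the time step vanishes. We give a
short, self-contained proof of this theorem. Duhamel's formula defines a contraction
on curves of probability measures. The $N$ agents miss this formula by bounded,
uncorrelated errors, so their empirical measure is a fixed point up to $2/\sqrt N$.
The same contraction constructs the solution and removes the time step. No coupling,
optimal transport or compactness in path space is needed. We also give a short proof
of their second theorem, on convergence of the mean to the fittest hyperparameter.
\end{abstract}

\tableofcontents

\section{Introduction}

The hyperparameters of a neural network can be tuned while it is being trained, by
running many copies in parallel and letting the successful ones reproduce. This is
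the principle of Population-Based Training \citep{jaderberg2017}. Reproduction makes
the networks dependent, and a basic question is whether a large population still
follows a deterministic law. The main theorem of \citet{bip2026} says that it does,
and that the law is a Fokker--Planck equation with a selection--mutation term.

Their proof follows the optimal transport approach to genetic algorithms of
\citet{borghi2026a}, which has since been applied to replicator--mutator systems
\citep{borghi2026b}. It introduces a second, nonlinear particle system and joins it
to the first through a measurable choice of optimal couplings. It then uses
Kantorovich--Rubinstein duality, moment estimates and the empirical rates of
\citet{fournier2015}. A separate compactness argument in Skorokhod space removes the
time step.

An older line of work follows one observable at a time. For Feynman--Kac particle
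systems, the observable is propagated backwards by a semigroup and the error becomes
a martingale \citep{delmoral2000}. \citet{delmoral2013} include a time step in this
analysis, for selection weights that tend to one with the step. In the diffusion
case they require smooth data and a population at least as large as the inverse
step. The closest precedent for our particle estimate is the treatment of
Fleming--Viot systems by \citet{villemonais2014}, where each particle carries its own
martingale and these martingales are orthogonal. Our norm is a time-weighted version
of one used for particle filters, and the stability estimate for reweighting comes
from the same literature \citep{crisan2002,rebeschini2015}; see also
\citet[Lemma~2.3]{borghi2026b}. Duhamel's formula was used to prove a law of large
numbers for interacting diffusions by \citet{bechtold2021}. In the form used below it
is the last renewal equation of stochastic resetting \citep{evans2020}.

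The aim of this paper is to show that, for PBT, these ideas reduce the whole proof to
one contraction. The reason is that an agent is replaced with a probability that does
not depend on its state. Duhamel's formula is then a mixture of probability measures
with deterministic weights. The martingale attached to each agent is therefore
bounded by $2$, and its quadratic variation never has to be computed.

The paper contains two proofs.
\begin{itemize}
\item \textbf{Large-population limit (Theorem~\ref{t:chaos}).}
We prove the full statement of \citet[Section~2.3]{bip2026}, including existence of
the solution. The tools are Banach's fixed point theorem, orthogonality of martingale
differences, and the formulas of Girsanov and It\^o for a single network.
\item \textbf{Convergence of the mean (Theorem~\ref{t:mean}).}
We recover the theorem of \citet[Section~4.2]{bip2026} from Duhamel's formula and one
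Laplace estimate.
\end{itemize}

Section~\ref{sec:model} describes the model, states the main theorem and explains the
argument. Section~\ref{sec:mean} concerns the population mean, and
Section~\ref{sec:outlook} discusses the limits of the method. Notation and complete
proofs are in the appendices.

\section{The population model and its limit}\label{sec:model}

\subsection{Training, selection and mutation}

An agent is a point $x=(\theta,h)\in\RR^{d_\theta}\times\RR^{d_h}=\RR^d$, made of
parameters $\theta$ and hyperparameters $h$. Training with a loss $\LL$ and a fixed
inverse temperature $\beta>0$ is the diffusion
\begin{equation}\label{eq:sgd}
d\theta_t=-\nabla_\theta\LL(\theta_t,h_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad dh_t=0 .
\end{equation}
We write $P_t$ for its transition kernel. Mutation is the kernel
$K\phi(\theta,h)=\EE\,\phi(\theta,h+\sigma\xi)$, with $\sigma>0$ and $\xi$ standard
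Gaussian. Given a fitness $\F$ and a population $\mu$, an offspring is obtained by
choosing a parent with weight $e^{\F}$ and mutating it. Its law $\Phi[\mu]$ is given by
\[
\langle\phi,\Phi[\mu]\rangle=\frac{\langle e^{\F}K\phi,\mu\rangle}{\langle e^{\F},\mu\rangle}.
\]

Fix a step $\tau\in(0,1]$. The agents $X^1,\dots,X^N$ start independently with law
$f_0$ and are trained with independent Brownian motions. Their empirical measure is
$f^{N,\tau}_t=N^{-1}\sum_i\delta_{X^i_t}$. At each time $t=\tau,2\tau,\dots$, every
agent is replaced with probability $\tau$ by a sample from $\Phi[f^{N,\tau}_{t-}]$.
Given the past, all these decisions and samples are independent. This is Algorithm~1
of \citet{bip2026} on $\RR^d$.

\subsection{The kinetic equation and Duhamel's formula}

The limiting equation is
\begin{equation}\label{eq:pde}
\partial_tf=\nabla_\theta\cdot(f\,\nabla_\theta\LL)+\beta^{-1}\Delta_\theta f+\Phi[f]-f .
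\end{equation}
Let $A\phi=-\nabla_\theta\LL\cdot\nabla_\theta\phi+\beta^{-1}\Delta_\theta\phi$. A
\emph{weak measure solution} is a curve $f\in C([0,T],\PP_q(\RR^d))$ starting from
$f_0$ and satisfying, in the time-integrated sense,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\langle\phi,f_t\rangle
=\langle A\phi,f_t\rangle+\langle\phi,\Phi[f_t]-f_t\rangle
\qquad\text{for all }\phi\in C_c^\infty(\RR^d).
\end{equation}

An agent seen at time $t$ has either been training since time $0$, or was born at some
time $s$ and has been training since then. If parents are drawn from a prescribed curve
of probability measures $g=(g_s)$, and replacements occur at unit rate, its law is
\begin{equation}\label{eq:D0}
(\D_0g)_t:=e^{-t}f_0P_t+\int_0^te^{-(t-s)}\,\Phi[g_s]P_{t-s}\,ds .
\end{equation}
For $\tau>0$, let $m=\#\{k\ge1:k\tau<t\}$ count the updates strictly before $t$. The
corresponding law is
\begin{equation}\label{eq:Dtau}
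(\D_\tau g)_t:=(1-\tau)^mf_0P_t+\sum_{k=1}^m\tau(1-\tau)^{m-k}\,\Phi[g_{k\tau}]P_{t-k\tau},
\end{equation}
with $0^0=1$. In both formulas the weights add up to one.

\subsection{Propagation of chaos}

\begin{assumption}\label{asm:chaos}
The loss $\LL\in C^1(\RR^d)$ is globally Lipschitz. The fitness $\F$ is bounded and
continuous.
\end{assumption}

\citet{bip2026} also ask that $\F$ be positive and Lipschitz, which we do not need.
Convergence is measured in the bounded Lipschitz norm
\[
\|\nu\|_{\BL}=\sup\bigl\{\langle\phi,\nu\rangle:\ \|\phi\|_\infty\le\tfrac12,\
\|\phi\|_{\mathrm{Lip}}\le1\bigr\}.
\]

\begin{theorem}[\citealp{bip2026}]\label{t:chaos}
Suppose Assumption~\ref{asm:chaos} holds, and let $T>0$, $q>1$ and
$f_0\in\PP_q(\RR^d)$. Equation~\eqref{eq:pde} has a weak measure solution
$f\in C([0,T],\PP_q(\RR^d))$ with initial datum $f_0$ such that
\[
\sup_{t\in[0,T]}\EE\,\|f^{N,\tau}_t-f_t\|_{\BL}\longrightarrow0
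\qquad\text{as }N\to\infty,\ \tau\to0 .
\]
No relation between $N$ and $\tau$ is required.
\end{theorem}

The original statement is for each fixed $t$; the supremum comes at no extra cost.
The proof, given in Appendix~\ref{app:chaos}, rests on three facts.
\begin{enumerate}
\item Each $\D_\tau$, $0\le\tau\le1$, is a contraction with ratio $1/2$
(Lemma~\ref{l:contraction}). Call its fixed point $f^\tau$, and put $f=f^0$.
\item The empirical measure is a fixed point of $\D_\tau$ up to $2/\sqrt N$
(Lemma~\ref{l:agents}). It therefore lies within $4/\sqrt N$ of $f^\tau$.
\item Formula~\eqref{eq:Dtau} is a Riemann sum for~\eqref{eq:D0}. Hence the Picard
iterates converge as $\tau\to0$, and so do the fixed points (Lemma~\ref{l:step}).
\end{enumerate}

\begin{remark}\label{rmk:drift}
Under Assumption~\ref{asm:chaos} the drift $\nabla_\theta\LL$ is bounded and
continuous, but it need not be Lipschitz. The coupling estimate in
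\citet[Appendix~B]{bip2026} treats it as Lipschitz. Our proof works under the stated
hypothesis, and also for a globally Lipschitz, possibly unbounded, drift. Indeed, the
loss enters only through Lemma~\ref{l:training}. For a Lipschitz drift, parts (a) and
(b) of that lemma follow from the pathwise Gr\"onwall bounds
$|X^x_t-X^y_t|\le C|x-y|$ and $|X^x_t|\le C(1+|x|+\sup_{s\le T}|B_s|)$, where $X^x$
solves~\eqref{eq:sgd} from $x$. Part (c) is unchanged.
\end{remark}

\section{Convergence of the mean to the fittest hyperparameter}\label{sec:mean}

When training is much faster than selection, \citet{bip2026} formally
reduce~\eqref{eq:pde} to an equation for the law $\rho$ of the hyperparameters,
\begin{equation}\label{eq:rho}
\partial_t\rho=G_\alpha[\rho]K-\rho,\qquad
G_\alpha[\rho]=\frac{e^{\alpha\overline\F}\rho}{\langle e^{\alpha\overline\F},\rho\rangle}.
\end{equation}
Here $\overline\F$ is an effective fitness, $\alpha>0$ is the selection pressure, and
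$K$ acts on $\RR^{d_h}$. Weak solutions are defined as in~\eqref{eq:weak}. We write
$\mup(\rho)$ for the mean of $\rho$. Only the following part of their hypotheses is
needed.

\begin{assumption}\label{asm:fitness}
The function $\overline\F:\RR^{d_h}\to\RR$ is continuous and has a unique global
maximiser $h^\star$. There are $c_0,R>0$ such that
$\overline\F(h^\star)-\overline\F(h)\ge c_0|h|^2$ for $|h|>R$.
\end{assumption}

\begin{theorem}[\citealp{bip2026}]\label{t:mean}
Suppose Assumption~\ref{asm:fitness} holds. Let $T,\tol>0$, and let
$\rho_0\in\PP_2(\RR^{d_h})$ have $h^\star$ in its support. For all sufficiently large
$\alpha$, every weak measure solution $\rho\in C([0,T],\PP_2(\RR^{d_h}))$
of~\eqref{eq:rho} with initial datum $\rho_0$ satisfies
\[
|\mup(\rho_t)-h^\star|^2\le e^{-t}|\mup(\rho_0)-h^\star|^2+(1-e^{-t})\frac{\tol}2,
\qquad t\in[0,T].
\]
In particular, $|\mup(\rho_T)-h^\star|^2\le\tol$ if
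$T\ge\log(2|\mup(\rho_0)-h^\star|^2/\tol)$.
\end{theorem}

As in the original proof, we use a Laplace estimate of the kind developed by
\citet{fornasier2024}. The agents that have never been replaced already supply enough
mass near $h^\star$, and the selection weight itself controls the tail. This removes
the energy estimates and the lower bound on the mutation kernel; see
Appendix~\ref{app:mean}.

\section{Conclusion and outlook}\label{sec:outlook}

One contraction gives the solution of the kinetic equation and both limits in
Theorem~\ref{t:chaos}. It also gives the explicit sampling bound~\eqref{eq:rate},
whose constant depends only on $T$ and the oscillation of $\F$. That bound uses nothing
about training except that $(P_t)$ is a Markov semigroup. It is therefore independent
of the dimension, and it is unchanged if training is accelerated by any factor
$1/\varepsilon$.

The bound concerns individual observables. Like the original theorem,
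Theorem~\ref{t:chaos} states no rate in the BL norm; rates of that kind are the
strength of the coupling method \citep{borghi2026a,borghi2026b}. Our argument also
relies on a replacement probability that is the same for all agents.
Fitness-dependent removal and rank-based selection would require further work.

\appendix

\section{Notation}

We write $\langle\phi,\mu\rangle=\int\phi\,d\mu$, and all test functions are Borel. A
Markov kernel $P$ acts on measures by
$\langle\phi,\mu P\rangle=\langle P\phi,\mu\rangle$. Weak convergence, that is,
convergence against bounded continuous functions $\phi\in C_b$, is denoted by
$\rightharpoonup$. A \emph{curve} is a measurable family $(g_t)_{t\in[0,T]}$ of
probability measures on $\RR^d$. Random curves are jointly measurable in time and the
sample point.

The space $\PP_q$ of probability measures with finite $q$-th moment carries its usual
Wasserstein topology. Convergence in it means weak convergence together with
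convergence of the $q$-th moments \citep[Theorem~6.9]{villani2009}. We set
\[
V(x)=1+|x|^q,\qquad \kappa=e^{\sup\F-\inf\F},\qquad \lambda=4\kappa .
\]
Finally, $\bar t=\tau\lceil t/\tau\rceil$ is the time $t$ rounded up to the grid, and
$\bar t=t$ if $\tau=0$. For $t,\tau>0$ we have $\bar t=(m+1)\tau$, with $m$ as
in~\eqref{eq:Dtau}.

\section{Proof of Theorem~\ref{t:chaos}: the large-population limit}\label{app:chaos}

\subsection{Preliminaries}

We first record three standard properties of a single network.

\begin{lemma}[Training]\label{l:training}
From each $x\in\RR^d$, equation~\eqref{eq:sgd} has a weak solution $X^x$, unique in
law, and $(P_t)$ is a Markov semigroup. Moreover:
\begin{enumerate}
\item[(a)] $(t,x)\mapsto P_t\phi(x)$ is continuous for every $\phi\in C_b$;
\item[(b)] $\EE\sup_{t\le T}V(X^x_t)\le CV(x)$ for a constant $C\ge1$;
\item[(c)] $P_t\phi=\phi+\int_0^tP_rA\phi\,dr$ for every $\phi\in C_c^\infty$.
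\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma=\sqrt{2/\beta}$, $b=-\nabla_\theta\LL/\gamma$ and $x_t=x+\gamma(B_t,0)$.
The function $b$ is bounded and continuous. For a bounded drift, Girsanov's theorem
gives weak existence and uniqueness in law, hence the Markov property, and
\[
P_t\phi(x)=\EE\Bigl[\phi(x_t)\exp\Bigl(\int_0^tb(x_s)\cdot dB_s
-\frac12\int_0^t|b(x_s)|^2ds\Bigr)\Bigr];
\]
see \citet[Sections~5.3 and~5.4]{karatzas1991}. By the It\^o isometry and bounded
convergence, the variable in brackets is continuous in probability as a function of
$(t,x)$. Its second moment is at most $\|\phi\|_\infty^2e^{t\|b\|_\infty^2}$, so (a)
follows by uniform integrability. Part (b) follows from
$|X^x_t-x|\le\gamma(t\|b\|_\infty+|B_t|)$, with $B$ the driving noise. Part (c) is
It\^o's formula.
\end{proof}

The map $\Phi$ is weakly continuous, because $e^{\F}K\phi\in C_b$ for $\phi\in C_b$.
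Integrating the function in (a) against $\delta_{r_j}\otimes\Phi[\nu_j]$ therefore
shows that
\begin{equation}\label{eq:feller}
\nu_j\rightharpoonup\nu,\quad r_j\to r
\qquad\Longrightarrow\qquad
\Phi[\nu_j]P_{r_j}\rightharpoonup\Phi[\nu]P_r .
\end{equation}

For two curves, possibly random, and $\tau\in[0,1]$, define
\[
\|g-g'\|_\tau=\sup_{t\le T}\ e^{-\lambda\bar t}\sup_{\|\phi\|_\infty\le1}
\EE\,|\langle\phi,g_t-g'_t\rangle|\ \le\ 2 .
\]
Note that the supremum over $\phi$ is outside the expectation.

\begin{lemma}[Contraction]\label{l:contraction}
Let $\tau\in[0,1]$. If $g$ is a possibly random curve and $g'$ is a deterministic
one, then $\|\D_\tau g-\D_\tau g'\|_\tau\le\frac12\|g-g'\|_\tau$.
\end{lemma}

\begin{proof}
Let $w=e^{\F-\inf\F}$, so that $1\le w\le\kappa$. Take probability measures $\mu,\nu$
and a function $\psi$ with $|\psi|\le1$, and put $c=\langle\psi,\Phi[\nu]\rangle$.
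Then $\langle w(K\psi-c),\nu\rangle=0$, and so
\[
\langle\psi,\Phi[\mu]-\Phi[\nu]\rangle
=\frac{\langle w(K\psi-c),\,\mu-\nu\rangle}{\langle w,\mu\rangle}.
\]
The denominator is at least $1$. The function $w(K\psi-c)$ is bounded by $2\kappa$ and
does not depend on $\mu$. Taking $\mu=g_s$, $\nu=g'_s$ and $\psi=P_{t-s}\phi$ with
$|\phi|\le1$, we get
\[
\EE\,\bigl|\langle\phi,(\Phi[g_s]-\Phi[g'_s])P_{t-s}\rangle\bigr|
\le2\kappa\,e^{\lambda\bar s}\,\|g-g'\|_\tau .
\]
Insert this in~\eqref{eq:D0} or~\eqref{eq:Dtau}, and bound the factors $e^{-(t-s)}$
and $(1-\tau)^{m-k}$ by $1$. Both $\int_0^te^{\lambda s}ds$ and
$\sum_{k=1}^m\tau e^{\lambda k\tau}$ are at most
$\int_0^{\bar t}e^{\lambda s}ds\le e^{\lambda\bar t}/\lambda$. Since
$2\kappa/\lambda=1/2$, the claim follows.
\end{proof}

On deterministic curves, $\|\cdot\|_\tau$ is equivalent to the uniform total variation
distance, which is complete. By Banach's theorem, $\D_\tau$ has a unique deterministic
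fixed point $f^\tau$. We set $f=f^0$. The iterates $g^{\tau,0}_t\equiv f_0$,
$g^{\tau,n+1}=\D_\tau g^{\tau,n}$ satisfy
\begin{equation}\label{eq:picard}
|\langle\phi,g^{\tau,n}_t-f^\tau_t\rangle|\le2^{1-n}e^{\lambda(T+1)}\|\phi\|_\infty
\qquad\text{for all }\tau\in[0,1],\ t\in[0,T].
\end{equation}

\subsection{Limit $N\to\infty$}

Let $\tau>0$. Write $Y^i_t=X^i_{t-}$ for the state of agent $i$ before any update at
time $t$, with $Y^i_0=X^i_0$, and let $\mu_t=N^{-1}\sum_i\delta_{Y^i_t}$.

\begin{lemma}[Approximate fixed point]\label{l:agents}
We have $\|\mu-\D_\tau\mu\|_\tau\le2/\sqrt N$.
\end{lemma}

\begin{proof}
Fix $t$ and $\phi$ with $|\phi|\le1$, and put
\[
Z^i=\phi(Y^i_t)-\langle\phi,(\D_\tau\mu)_t\rangle .
\]
Since $(\D_\tau\mu)_t$ is a probability measure, $|Z^i|\le2$. It suffices to show that
$\EE[Z^iZ^j]=0$ for $i\ne j$, because then
\[
\EE\,|\langle\phi,\mu_t-(\D_\tau\mu)_t\rangle|^2
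=\EE\Bigl|\frac1N\sum_iZ^i\Bigr|^2\le\frac4N .
\]

Let $s_k=k\tau$ for $1\le k\le m$, and $s_{m+1}=t$. Let $\G_k$ be generated by the
states $Y^j_{s_1},\dots,Y^j_{s_k}$ of all agents, with $\G_0$ trivial. By the
definition of the algorithm, $Y^1_{s_{k+1}},\dots,Y^N_{s_{k+1}}$ are independent given
$\G_k$. The conditional law of $Y^i_{s_{k+1}}$ is $f_0P_{s_1}$ if $k=0$, and
\[
\bigl((1-\tau)\,\delta_{Y^i_{s_k}}+\tau\,\Phi[\mu_{s_k}]\bigr)P_{s_{k+1}-s_k}
\qquad\text{if }1\le k\le m .
\]
Following~\eqref{eq:Dtau}, write $\langle\phi,(\D_\tau\mu)_t\rangle=a_0+\dots+a_m$,
where
\[
a_0=(1-\tau)^m\langle\phi,f_0P_t\rangle,\qquad
a_k=\tau(1-\tau)^{m-k}\langle\phi,\Phi[\mu_{s_k}]P_{t-s_k}\rangle .
\]
Set $M^i_0=0$ and $M^i_k=(1-\tau)^{m+1-k}P_{t-s_k}\phi(Y^i_{s_k})$ for
$1\le k\le m+1$. The conditional laws and the semigroup property give
\[
\EE[M^i_{k+1}\mid\G_k]=M^i_k+a_k,\qquad0\le k\le m .
\]
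Thus $\zeta^i_k=M^i_{k+1}-M^i_k-a_k$ is $\G_{k+1}$-measurable and has mean zero given
$\G_k$. Since $M^i_{m+1}=\phi(Y^i_t)$, we have $Z^i=\sum_{k=0}^m\zeta^i_k$. Let
$i\ne j$. For $k\ne l$, conditioning on $\G_{\max(k,l)}$ gives
$\EE[\zeta^i_k\zeta^j_l]=0$. For $k=l$, the same holds by independence given $\G_k$.
Hence $\EE[Z^iZ^j]=0$.
\end{proof}

Since $f^\tau=\D_\tau f^\tau$, Lemmas~\ref{l:contraction} and~\ref{l:agents} give
\[
\|\mu-f^\tau\|_\tau
\le\|\mu-\D_\tau\mu\|_\tau+\|\D_\tau\mu-\D_\tau f^\tau\|_\tau
\le\frac2{\sqrt N}+\frac12\|\mu-f^\tau\|_\tau .
\]
Therefore, for every bounded $\phi$, every $\tau\in(0,1]$ and every $t\le T$,
\begin{equation}\label{eq:rate}
\EE\,|\langle\phi,\mu_t-f^\tau_t\rangle|
\le\frac{4e^{4\kappa(T+1)}}{\sqrt N}\,\|\phi\|_\infty .
\end{equation}

\subsection{Limit $\tau\to0$}

\begin{lemma}[Riemann sums]\label{l:step}
If $0<\tau_j\to0$ and $t_j\to t$ in $[0,T]$, then
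$f^{\tau_j}_{t_j}\rightharpoonup f_t$.
\end{lemma}

\begin{proof}
By~\eqref{eq:picard}, it suffices to prove for each $n$ that
$g^{\tau_j,n}_{t_j}\rightharpoonup g^{0,n}_t$ along all such sequences. This is trivial
for $n=0$. For the induction step, write the sum in~\eqref{eq:Dtau} as an integral:
\[
g^{\tau_j,n+1}_{t_j}=(1-\tau_j)^{m_j}f_0P_{t_j}
+\int_0^{m_j\tau_j}(1-\tau_j)^{m_j-\bar s/\tau_j}\,
\Phi[g^{\tau_j,n}_{\bar s}]P_{t_j-\bar s}\,ds ,
\]
where $m_j$ and $\bar s$ refer to the step $\tau_j$. We have $m_j\tau_j\to t$, so the
first term converges weakly to $e^{-t}f_0P_t$. For fixed $s\in(0,t)$ we have
$\bar s\to s$. By the induction hypothesis and~\eqref{eq:feller}, the integrand
converges weakly to $e^{-(t-s)}\Phi[g^{0,n}_s]P_{t-s}$. Testing against $\phi\in C_b$
and using bounded convergence gives the limit $(\D_0g^{0,n})_t=g^{0,n+1}_t$.
\end{proof}

\begin{lemma}[The limit solves the equation]\label{l:solution}
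The curve $f$ belongs to $C([0,T],\PP_q(\RR^d))$ and is a weak measure solution
of~\eqref{eq:pde} with initial datum $f_0$.
\end{lemma}

\begin{proof}
Enlarge the constant in Lemma~\ref{l:training}(b) so that also $KV\le CV$. Then
$\langle V,\Phi[\nu]P_r\rangle\le\kappa C^2\langle V,\nu\rangle$ for $r\le T$.
Induction in~\eqref{eq:D0} gives
$\langle V,g^{0,n}_t\rangle\le C\langle V,f_0\rangle e^{\kappa C^2t}$. The same bound
holds for $f_t$, by~\eqref{eq:picard} applied to truncations of $V$.

For continuous $\phi$ with $|\phi|\le V$, the identity $f=\D_0f$ reads
\begin{equation}\label{eq:mild}
e^t\langle\phi,f_t\rangle
=\langle P_t\phi,f_0\rangle+\int_0^te^s\langle P_{t-s}\phi,\Phi[f_s]\rangle\,ds .
\end{equation}
By continuity of paths and Lemma~\ref{l:training}(b), the function
$r\mapsto P_r\phi(x)$ is continuous and bounded by $CV(x)$ on $[0,T]$. Dominated
convergence shows that~\eqref{eq:mild} is continuous in $t$. Hence
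$f\in C([0,T],\PP_q(\RR^d))$.

Now let $\phi\in C_c^\infty$. By Lemma~\ref{l:training}(c),
$P_{t-s}\phi=\phi+\int_s^tP_{r-s}A\phi\,dr$ for $0\le s\le t$. Substitute this in both
terms of~\eqref{eq:mild}, exchange the integrals, and use~\eqref{eq:mild} for $A\phi$
at time $r$. The result is
\[
e^t\langle\phi,f_t\rangle=\langle\phi,f_0\rangle
+\int_0^te^r\bigl(\langle A\phi,f_r\rangle+\langle\phi,\Phi[f_r]\rangle\bigr)\,dr .
\]
The integrand is continuous, and differentiation gives~\eqref{eq:weak}.
\end{proof}

\subsection{Convergence in the BL norm}

Take $N_j\to\infty$, $\tau_j\to0$ and $t_j\to t$, and write
$\nu_j=f^{N_j,\tau_j}_{t_j}$. Since $[0,T]$ is compact, it suffices to show that
$\EE\|\nu_j-f_{t_j}\|_{\BL}\to0$ along every such sequence. An agent jumps at time
$t_j$ with probability at most $\tau_j$, so
$\EE|\langle\chi,\nu_j-\mu_{t_j}\rangle|\le2\tau_j\|\chi\|_\infty$.
With~\eqref{eq:rate} and Lemma~\ref{l:step}, this gives
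\begin{equation}\label{eq:each}
\EE\,|\langle\chi,\nu_j-f_t\rangle|\longrightarrow0\qquad\text{for every }\chi\in C_b .
\end{equation}

It remains to make the standard reduction to finitely many test functions. Given
$\eta>0$, cover a compact set of $f_t$-mass at least $1-\eta$ by open balls
$B(x_l,\eta)$, $1\le l\le L$. Choose a continuous partition of unity
$\chi_0,\dots,\chi_L$ on $\RR^d$ such that $\chi_0$ vanishes on the compact set and
$\chi_l$ vanishes outside $B(x_l,\eta)$ for $l\ge1$. If $\|\phi\|_\infty\le\frac12$
and $\|\phi\|_{\mathrm{Lip}}\le1$, then
$|\phi-\sum_{l\ge1}\phi(x_l)\chi_l|\le\eta+\chi_0/2$. So every probability measure
$\nu$ satisfies
\[
\|\nu-f_t\|_{\BL}
\le2\eta+\frac12\langle\chi_0,\nu+f_t\rangle+\frac12\sum_{l=1}^L|\langle\chi_l,\nu-f_t\rangle|
\le3\eta+\frac12\sum_{l=0}^L|\langle\chi_l,\nu-f_t\rangle| .
\]
Apply this to $\nu=\nu_j$, using~\eqref{eq:each}, and to $\nu=f_{t_j}$, using the
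continuity of $f$. We obtain $\limsup_j\EE\|\nu_j-f_{t_j}\|_{\BL}\le6\eta$. Since
$\eta$ is arbitrary, this and Lemma~\ref{l:solution} prove Theorem~\ref{t:chaos}. \qed

\section{Proof of Theorem~\ref{t:mean}: convergence of the mean}\label{app:mean}

Multiplying the weak form of~\eqref{eq:rho} by $e^t$ and integrating gives the identity
of measures
\begin{equation}\label{eq:rhomild}
\rho_t=e^{-t}\rho_0+\int_0^te^{-(t-s)}\,G_\alpha[\rho_s]K\,ds .
\end{equation}
In particular, $\rho_t\ge e^{-T}\rho_0$ for $t\le T$, whatever the value of $\alpha$.

Let $U=\overline\F(h^\star)-\overline\F$ and $r=\sqrt{\tol/8}$. On the set
$\{|h-h^\star|\ge r\}$, the ratio $U(h)/|h-h^\star|$ is continuous and positive, and it
tends to infinity with $|h|$. It is therefore bounded below by some $c>0$. The set
$\{U<cr/2\}$ is an open neighbourhood of $h^\star$, so
$\delta:=e^{-T}\rho_0(\{U<cr/2\})>0$, and
\[
\langle e^{-\alpha U},\rho_s\rangle\ge\delta\,e^{-\alpha cr/2}\qquad\text{for }s\le T .
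\]
Suppose that $\alpha cr\ge\max\{1,2\log(1/\delta)\}$. Then $u\mapsto ue^{-\alpha cu}$
decreases on $[r,\infty)$. Splitting the integral at $|h-h^\star|=r$ gives
\[
\int|h-h^\star|\,G_\alpha[\rho_s](dh)
\le r+\frac{r\,e^{-\alpha cr}}{\delta\,e^{-\alpha cr/2}}\le2r .
\]
Mutation preserves the mean. Taking means in~\eqref{eq:rhomild} and applying Jensen's
inequality, we find
\[
|\mup(\rho_t)-h^\star|^2
\le e^{-t}|\mup(\rho_0)-h^\star|^2
+\int_0^te^{-(t-s)}\,|\mup(G_\alpha[\rho_s])-h^\star|^2\,ds .
\]
The last square is at most $4r^2=\tol/2$, which proves the first claim. The second
follows by taking $t=T$. \qed

\end{document}
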